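# The Price of Large Log-Odds: Limits of Entropy Formulas and of Polynomial Time in Constrained Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yi and Neykov determined the minimax squared $\ell_2$ risk $\mathcal R$ of exponential family regression over a star-shaped set $K\subset[-M,M]^n$. They also gave a near-minimax polynomial-time estimator for a class of symmetric convex sets. Both results lose a factor depending on $M$, and they asked whether this dependence can be removed. For the logistic model we find the limit of such improvements, for entropy-type formulas and for efficient algorithms.

For compact convex $K$ of diameter at least one, we prove, with absolute constants,
$$\epsilon^{*2}+\omega\ \lesssim\ \mathcal R\ \lesssim\ \epsilon^{*2}\,\omega\,\log(2+\omega).$$
Here $\epsilon^*$ is the critical radius of the Euclidean local entropy and $\omega\le 16e^M$ is a two-point modulus. We then construct two convex sets whose pairwise distances and divergences agree up to a factor arbitrarily close to one. Their risks lie at opposite ends of this range, up to powers of $M$. Any formula that is stable under such perturbations must therefore lose a factor of order at least $e^M/M^2$.

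Polynomial time has the same limit. On the convex sets of Li, Yi and Neykov, an efficient estimator has risk at most $\mathcal R\cdot\min\{\mathcal R,e^M\}$, up to logarithmic factors. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient estimator, proper or improper, attains $\mathcal R^{2-\gamma}$ or $e^{(1-\gamma)M}\mathcal R$ on all these sets, for any fixed $\gamma>0$.

## 1 Introduction

### 1.1 Problem Formulation

Let $Y_1,\dots,Y_n$ be independent, with densities
$$f(y_i;\theta_i)=h(y_i)\exp\{\theta_iT(y_i)-A(\theta_i)\}.$$
The vector $\theta$ lies in a known compact star-shaped set $K$. The minimax risk is
$$\mathcal R(K)=\inf_{\hat\theta}\sup_{\theta\in K}\mathbb E_\theta\|\hat\theta-\theta\|_2^2 .$$

We assume that $K\subset\mathcal D^n$, where $\mathcal D$ is an interval on which $0<A''\le1$. For bounded $A''$ this is only a choice of scale. We also assume $\operatorname{diam}(K)\ge1$, since otherwise $\mathcal R(K)\asymp\operatorname{diam}(K)^2$. Our main case is the *logistic model*, where $Y_i\sim\operatorname{Ber}(\sigma(\theta_i))$ with $\sigma(t)=1/(1+e^{-t})$. There $\mathcal D=\mathbb R$ and $A''=\sigma'$.

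Li, Yi and Neykov [16] show that, for $K\subset[-M,M]^n$, the Euclidean local entropy of $K$ determines $\mathcal R(K)$ up to a factor depending on $M$. Their efficient estimator loses such a factor too. In their Section 5.1 they ask whether the dependence on $M$ can be eliminated, and whether computational lower bounds can be proved.

Euclidean geometry alone cannot eliminate it, because translating $K$ changes the variances of the observations. A formula could, however, also use divergences between the distributions, which record those variances. An algorithm could use the entire description of $K$. We determine how much either can gain.

### 1.2 Related Literature

Entropy descriptions of minimax rates go back to Le Cam [15], Birgé [4] and Yang and Barron [25], and descriptions by a two-point modulus to Donoho and Liu [7]. The Gaussian precursors of [16] are [19, 21]. Two-point bounds are known to fail for nonlinear functionals [3]. In our main example the parameter set is convex and the target is the parameter itself.

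Minimax results for generalized linear models usually keep the variance bounded below, as in [1]. The effect of the signal strength has been studied for particular designs, such as Gaussian ones [6]. For logistic prediction, proper learners can suffer an exponential dependence on the norm bound [10], which improper learners avoid [8]. Our lower bounds concern estimation and apply to improper estimators as well.

The closest positive result is due to Juditsky and Nemirovski [11]. In Gaussian models with any known noise covariance, an efficiently computable linear estimator is minimax up to logarithmic factors on every *ellitope*. This class contains all sets in our Section 3. Unequal variances alone therefore cause no computational difficulty.

On the negative side, Neykov [20, Appendix G] gives a conditional Gaussian lower bound for general convex bodies, using the low-degree conjecture. Worst-case assumptions have given gaps for sparse estimators in linear regression [27], and for improper learning of specially constructed concept classes [5]. Our hard sets lie inside the class covered by the algorithm of [16].

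Several ingredients below are borrowed.

- The Rényi-divergence analysis of likelihood maximizers follows [2, 26], with a Gaussian perturbation as in [12].
- Converting one loss into another through a modulus is standard; see [14].
- The semidefinite relaxation and its rounding come from [11, 18]. Its use to choose a subspace follows [16, 20].
- That a mixture of Bernoulli laws is Bernoulli underlies non-detectability results in [17].
- Our reduction uses Sherali–Adams variables [22], and decodes superposed assignments in the spirit of [13].

### 1.3 Our Contributions

We first bound $\mathcal R$ without reference to $M$ (Theorem 2.3). For convex $K$ the lower bound is the sum of two geometric quantities, and the upper bound is essentially their product. The main results show that this gap cannot be closed in the logistic model.

- **Formulas.** Two convex sets with almost identical pairwise distances and divergences can attain the sum and the product respectively (Theorem 2.5). This result is unconditional.
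- **Algorithms.** On the sets of [16, Section 3], the product is attainable in polynomial time (Theorem 3.3). Improving its exponent is NP-hard under randomized reductions, even on sets whose minimax risk is close to the sum (Theorem 3.4).
- **Star-shaped sets.** Without convexity, two such almost identical sets can have risks $O(M^4)$ and $\Omega(e^M)$ (Proposition 4.1).

The table summarizes the results for the logistic model. Its middle column omits logarithmic factors and powers of $M$. Stable formulas are defined in Definition 1.3, and admissible sets in Definition 3.1.

| Task | Attainable | Impossible for any fixed $\gamma>0$ |
|---|---|---|
| Stable formula $\Psi\le\mathcal R$ on convex sets | $\mathcal R\lesssim\Psi\min\{\Psi,e^M\}$ | $\mathcal R\lesssim\Psi^{2-\gamma}$, or $\mathcal R\lesssim e^{(1-\gamma)M}\Psi$ |
| Efficient estimator on admissible sets | risk $\lesssim\mathcal R\min\{\mathcal R,e^M\}$ | risk $\lesssim\mathcal R^{2-\gamma}$, or $\lesssim e^{(1-\gamma)M}\mathcal R$, if $\mathsf{NP}\ne\mathsf{RP}$ |
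| Efficient evaluation of $\mathcal R$ on admissible sets | factor $e^M$ | factor $e^{(1-\gamma)M}$, if $\mathsf P\ne\mathsf{NP}$ |

### 1.4 Organization

Section 2 gives the statistical bounds and the sets that attain them. Section 3 treats polynomial-time estimation, and Section 4 gives the star-shaped example. Section 5 discusses what remains open. Proofs are in Appendix A.

### 1.5 Notations and Definitions

The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants. We write $\mathbf 1$ for an all-ones vector, $\bar\theta$ for the average of the coordinates of $\theta$, and $\ell(\theta)=\sum_i[\theta_iT(Y_i)-A(\theta_i)]$. We use $e^{-|t|}/4\le\sigma'(t)\le e^{-|t|}\wedge\frac14$, and the fact that $\log\sigma$, $\log(1-\sigma)$ and $\log\sigma'$ are $1$-Lipschitz.

Let $D_\alpha(\theta\|\theta')$ be the Rényi divergence of order $\alpha\in(0,1]$ between the laws of $Y$, so that $D_1=\operatorname{KL}$. With $g(t)=\sum_iA(\theta_i+t(\theta_i'-\theta_i))$, Taylor's formula gives
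$$D_\alpha(\theta\|\theta')=\int_0^1w_\alpha(t)\,g''(t)\,dt,\qquad w_\alpha(t)=\frac{\alpha t}{1-\alpha}\wedge(1-t),\quad w_1(t)=1-t.\tag{1}$$
In particular $\operatorname{KL}(\theta\|\theta')\le\|\theta-\theta'\|_2^2/2$. We abbreviate $d=D_{1/2}$. Then
$$d(\theta,\theta')=\sum_i\Big[A(\theta_i)+A(\theta_i')-2A\Big(\frac{\theta_i+\theta_i'}2\Big)\Big],\qquad \mathbb E_\theta\, e^{(\ell(\theta')-\ell(\theta))/2}=e^{-d(\theta,\theta')/2}.\tag{2}$$

**Definition 1.1 (Critical radius).** Let $N^{\rm loc}(\epsilon)$ be the largest size of a subset of $K\cap B_2(\theta,\epsilon)$, over $\theta\in K$, with pairwise distances at least $\epsilon/2$. Set
$$\epsilon^*=\sup\{\epsilon:\epsilon^2\le\log N^{\rm loc}(\epsilon)\}.$$

This is the packing form of the critical radius of [16], with absolute constants. Contracting towards a star center shows that $N^{\rm loc}$ is non-increasing [21]. Since $K$ contains a segment of length $1/2$, we have $\epsilon^*\ge1/4$.

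**Definition 1.2 (Two-point modulus).**
$$\omega=\sup_{\theta,\theta'\in K}\frac{\|\theta-\theta'\|_2^2}{1+d(\theta,\theta')}.$$

If $K\subset[-M,M]^n$ and $A''\ge c(M)$ on $[-M,M]$, then (1) gives $\omega\le4/c(M)$. In the logistic model, $\omega\le16e^M$.

**Definition 1.3 (Twins and stable formulas).** Sets $K,K'$ are *$\delta$-twins* if there is a bijection $\iota:K\to K'$ with
$$\rho(\theta,\theta')\le\rho(\iota\theta,\iota\theta')\le(1+\delta)\,\rho(\theta,\theta')\qquad\text{for all }\theta,\theta'\in K,$$
simultaneously for $\rho$ the squared Euclidean distance and for every $\rho=D_\alpha$, $0<\alpha\le1$.

A positive function $\Psi$ of the constraint set is a *stable formula* if, for some $\delta>0$ and $C_0<\infty$, its values on $\delta$-twins differ by a factor of at most $C_0$.

Twins may lie in different dimensions. Appending zero coordinates equalizes the dimensions without changing risks, distances or divergences.

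## 2 Theoretical Results

### 2.1 Lower Bound

The first bound below is the Fano argument of [16]. The second uses convexity to find, on any segment, two points that are hard to distinguish.

**Lemma 2.1.** For star-shaped $K$ we have $\mathcal R(K)\gtrsim\epsilon^{*2}$. For convex $K$ we also have $\mathcal R(K)\gtrsim\omega$.

### 2.2 Upper Bound

We control the error in the divergence $d$, and pass to Euclidean distance only at the end.

**Lemma 2.2.** Let $K$ be star-shaped. Let $\hat\theta$ maximize $\ell$ over a maximal subset of $K$ with pairwise distances greater than $4\epsilon^*$. Then
$$\sup_{\theta\in K}\mathbb E_\theta\, d(\theta,\hat\theta)\lesssim\epsilon^{*2}\log(2+\omega).$$

### 2.3 Minimax Rate

Since $\|\hat\theta-\theta\|_2^2\le\omega\,(1+d(\theta,\hat\theta))$, the two lemmas give the following.

**Theorem 2.3.** Under the assumptions of Section 1.1,
$$\epsilon^{*2}\lesssim\mathcal R(K)\lesssim\epsilon^{*2}\,\omega\log(2+\omega).$$
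If $K$ is convex, the lower bound improves to $\epsilon^{*2}+\omega$.

In the logistic model with $M\ge1$, the factor lost in the main theorem of [16] can thus be taken to be $O(Me^M)$. For convex sets, the formula $\Psi=\epsilon^{*2}+\omega$ satisfies
$$\Psi\lesssim\mathcal R\lesssim\Psi^2\log(2+\Psi),$$
whatever the value of $M$.

### 2.4 Both Bounds Are Attained

From now on the model is logistic. All our examples use one observation. A long block of rare events has essentially the same law whether every coordinate is raised slightly or a few random coordinates are raised a lot. The second change is much smaller in Euclidean norm.

**Lemma 2.4 (Masking).** Let $W,k\ge6$ be integers, and put $b_0=\sigma^{-1}(2/W)$ and $b_1=\sigma^{-1}(1/W)$. Then
$$b_1\ge-\log W,\qquad b_0\le-\log2,\qquad \log2\le b_0-b_1\le1 .$$
There is a prior on the vectors in $\{b_1,0\}^{kW}$ with at most $4k$ zeros under which the law of $Y$ is within total variation distance $3/k$ of its law at $b_0\mathbf 1$.

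Fix $M\ge2$ and an integer $k\ge6$. Put $W=\lfloor e^M\rfloor$ and $n=kW$, and fix an integer $1\le n'\le n$. Define
$$K=\{\theta\in[-M,M]^n:\|\theta-\bar\theta\mathbf 1\|_2^2\le4kM^2\},\qquad K'=\{(\theta,\bar\theta\mathbf 1_{n'}):\theta\in K\}.\tag{3}$$
The set $K$ bounds the empirical variance of the log-odds. The set $K'$ adds $n'$ observations taken at their mean. Both sets are convex and origin-symmetric.

**Theorem 2.5.** The sets (3) are $(13n'/n)$-twins. Both have $\epsilon^{*2}\asymp kM^2$ and $\omega\asymp e^M$. However,
$$\mathcal R(K)\gtrsim ke^M,\qquad \mathcal R(K')\le4kM^2+8e^M\,\frac n{n'} .$$

Thus $\mathcal R(K)\gtrsim\epsilon^{*2}\omega/M^2$, while $\mathcal R(K')\lesssim\epsilon^{*2}+(n/n')\,\omega$. The parameters $k$ and $M$ can be chosen independently.

**Corollary 2.6.** Let $\Psi$ be a stable formula with constant $C_0$. Suppose that $\Psi\le\mathcal R$ on all compact convex sets of diameter at least one.

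1. If $M\ge2$ and $\mathcal R\le G\Psi$ on all such subsets of $[-M,M]^n$, for all $n$, then $G\gtrsim e^M/(C_0M^2)$.
2. If $\mathcal R\le C\Psi^a$ on all such sets, for constants $C,a>0$, then $a\ge2$.

The formula $\epsilon^{*2}+\omega$ is stable, so both exponents are optimal.

**Remark.** One might expect the logistic problem to be no harder than the Gaussian problem with the worst variance, $1/\sigma'(M)$. In that Gaussian problem, projection onto $\mathbb R\mathbf 1$ has risk at most $4kM^2+4e^M$ over $K$. For $k\ge e^M$ the expectation therefore fails by a factor of order at least $e^M/M^2$.

## 3 Efficient Estimator

### 3.1 Preliminary Properties and Concepts

**Definition 3.1 (Admissible set).** A set is *admissible* if it has the form $K=\{\theta\in\mathbb R^n:\|B\theta\|\le1\}$, where:

- $B$ is a rational $q\times n$ matrix;
- the norm has an evaluation oracle, is invariant under sign changes of the coordinates, and is exactly 2-convex, meaning $\|(\sum_jy_j^2)^{1/2}\|^2\le\sum_j\|y_j\|^2$ with entrywise squares and roots;
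- radii $r_0,r_1$ with $B_2(0,r_0)\subset K\subset B_2(0,r_1)$ are given.

It is *explicit* if the norm has the form $\|y\|^2=\max_g\sum_j\max_iy_{gji}^2$. No oracle is then needed.

These are the sets of [16, Section 3.5]. The type-2 condition imposed there holds with constant $O(\sqrt{\log 2q})$, by the maximal inequality for Rademacher sums. Write
$$\mathcal L=\log(2q)\,\log(2+\operatorname{diam}K).$$

The function $t\mapsto\|\sqrt t\|^2$ is convex and monotone on $\mathbb R_+^q$. Hence
$$\mathcal Q=\Big\{Q\succeq0:\big\|\sqrt{\operatorname{diag}(BQB^\top)}\big\|\le1\Big\}$$
is convex, and it contains $\theta\theta^\top$ for every $\theta\in K$. Define
$$\Gamma=\min_{0\preceq X\preceq I}\Big[\operatorname{tr}(I-X)+\max_{Q\in\mathcal Q}\operatorname{tr}(XQ)\Big].\tag{4}$$

**Lemma 3.2.** Every $Q\in\mathcal Q$ has $\operatorname{tr}Q\lesssim r_1^2\log(2q)$. Moreover, $\Gamma\lesssim\epsilon^{*2}\log(2q)$.

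### 3.2 The Algorithm and Its Performance

**Algorithm 1.**

1. Find a feasible $X$ in (4) with objective value at most $\Gamma+1$.
2. Let $P$ project onto the span of the eigenvectors of $X$ with eigenvalue at most $1/2$.
3. Return $\hat\theta\in K$ with $\ell(P\hat\theta)\ge\max_{\vartheta\in K}\ell(P\vartheta)-1$.

**Theorem 3.3.** For admissible $K$, Algorithm 1 can be implemented in polynomial time, and
$$\sup_{\theta\in K}\mathbb E_\theta\|\hat\theta-\theta\|_2^2\lesssim\mathcal L\,\epsilon^{*2}\omega\lesssim\mathcal L\,\mathcal R(K)^2 .$$
If $K\subset[-M,M]^n$, this risk is also $O(\mathcal Le^M\mathcal R(K))$, and the number $\Gamma+1$ determines $\mathcal R(K)$ within a factor $O(\mathcal Le^M)$.

### 3.3 Computational Lower Bound

**Theorem 3.4.** Fix $\gamma\in(0,1)$. Consider explicit sets with $B_2(0,1/n)\subset K\subset[-M,M]^n$ and $n,q\le e^{3M}$.

1. Suppose $\mathsf{NP}\ne\mathsf{RP}$. Let $\hat\theta$ be any randomized polynomial-time algorithm mapping $(K,Y)$ to $\mathbb R^n$. Then there are such sets, with $M$ arbitrarily large, for which
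$$\mathcal R(K)\le e^{(1+\gamma)M}\qquad\text{and}\qquad\sup_{\theta\in K}\mathbb E_\theta\|\hat\theta-\theta\|_2^2\ge10^{-4}e^{2M}.$$
2. It is NP-hard to distinguish $\mathcal R(K)\le e^{(1+\gamma)M}$ from $\mathcal R(K)\ge10^{-4}e^{2M}$.

On these sets $\mathcal L\lesssim M^2$. So none of the exponents in Theorem 3.3 can be lowered, even at the cost of further poly-logarithmic factors.

**The construction.** Let $\varphi$ be a CNF formula on $\nu$ variables, with at most three literals per clause. Let $J$ be the set of partial assignments $u\in\{0,1\}^S$ with $S\subset[\nu]$ and $|S|\le23$. It includes the empty assignment $\varnothing$. Write $w\supseteq u$ when $w$ extends $u$.

Let $W$ be the least power of $4$ with $W\ge(|J|+1)^{\lceil2/\gamma\rceil}$. Put $m=W^2$, and choose an integer $M\in[\log W,\log W+2]$.

For each $u\in J\cup\{\star\}$ there is a block of coordinates $\theta_{u,0},\dots,\theta_{u,m}$. Define the linear forms
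$$a_u=\theta_{u,0},\qquad v_u=(\theta_{u,i}-a_u)_{i=1}^m,\qquad x_u=a_u-a_\star .$$
The set $K_\varphi$ is given by four groups of constraints.

- **(C1)** $\|\theta\|_\infty\le M$, and $\|v_u\|_2\le2M\sqrt W$ for every block.
- **(C2)** $\|v_\star\|_\infty\le M/2$, and $\sum_{u\in\{0,1\}^S}\|v_u\|_\infty^2\le M^2$ for every $S$ with $|S|\le23$.
- **(C3)** $\big|x_u-\sum_{w\in\{0,1\}^S,\,w\supseteq u}x_w\big|\le1/W$ whenever $S\supseteq\operatorname{dom}u$ and $|S|\le23$.
- **(C4)** $|x_u|\le1/W$ whenever $u$ falsifies a clause.

The set $K'_\varphi$ has the additional constraint $\|v_\varnothing\|_\infty\le M/2$.

The data reveal $a_u$ accurately unless $\|v_u\|_\infty>M/2$. By (C2), this exception applies to at most three blocks for each $S$. Two parameters that fit the same data can thus differ substantially in at most six blocks for each $S$. The next lemma shows that any substantial difference must come from satisfying assignments.

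**Lemma 3.5 (Decoding).** Let $y\in\mathbb R^J$ and $\eta>0$. Suppose that $y$ satisfies (C3) and (C4) in place of $x$, with tolerance $\eta$ in place of $1/W$. Suppose also that, for each $S$, at most six $u\in\{0,1\}^S$ have $|y_u|>\eta$. Then $\|y\|_\infty\lesssim\eta$ in each of the following cases:

1. $\varphi$ is unsatisfiable;
2. $\varphi$ has exactly one satisfying assignment and $|y_\varnothing|\le\eta$.

In the second case the minimax risk over $K'_\varphi$ is therefore small. Yet Lemma 2.4 lets us encode the satisfying assignment in a parameter whose data can be simulated without knowing that assignment. An accurate estimator would recover it from the simulated data.

## 4 Example: A Star-Shaped Set with an Exponential Gap

For convex sets, Theorem 2.3 locates the risk between a stable formula and, up to a logarithm, its square. For star-shaped sets no power suffices.

In (3), take $k=\lceil M^2\rceil$ and $n'=\lceil n/\sqrt M\rceil$. Let $K_0\subset K$ consist of the points of $[-M,M]^n$ within distance $2M\sqrt k$ of $b_0\mathbf 1$ or $b_1\mathbf 1$. Define
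$$K_\circ=\{(t\mathbf 1_n,t\theta):t\in[0,1],\ \theta\in K_0\},\qquad K_\circ'=\{(t\mathbf 1_n,t\theta,t\bar\theta\mathbf 1_{n'}):t\in[0,1],\ \theta\in K_0\}.$$
Both sets are star-shaped about the origin, with coordinates in $[-M,M]$.

**Proposition 4.1.** For large $M$, the sets $K_\circ,K_\circ'$ are $O(M^{-1/2})$-twins, and
$$\mathcal R(K_\circ)\gtrsim e^M,\qquad\mathcal R(K'_\circ)\lesssim M^4 .$$

## 5 Discussion

In the logistic model, the dependence on $M$ in both main theorems of [16] can be brought down to $e^M$, apart from powers of $M$. Stable formulas cannot lower this exponent, and neither can polynomial-time estimators unless $\mathsf{NP}=\mathsf{RP}$. If $M$ is to be removed altogether, the price on the convex sets considered here is a squaring of the risk. The cause is the curvature of the link function, which lets a few large coordinates imitate many small changes.

### 5.1 Future Work

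Our bounds leave polynomial factors in $M$ undetermined. The examples and hardness results are proved only for Bernoulli observations, and other families may have different exponents. The hard sets use mixed norms, so Theorem 3.4 does not determine the best dependence on $M$ for a single ellipsoid.

## A Deferred Proofs

We use two standard facts. The first is Le Cam's bound [23, Chapter 2]. Suppose a prior on $K$ is supported at distance at least $\rho$ from $\theta^0\in K$. If the law of $Y$ under this prior is within total variation distance $\tau$ of its law at $\theta^0$, then
$$\mathcal R(K)\ge\rho^2(1-\tau)/8.\tag{5}$$

For the second, let $\bar Y$ be the average of $m$ independent Bernoulli variables, with $\mathbb E\bar Y=\sigma(a)$. The multiplicative Chernoff bound, applied to $\bar Y$ and to $1-\bar Y$, gives for $0<\eta\le1/2$
$$\mathbb P\big(|\sigma^{-1}(\bar Y)-a|>4\eta\big)\le4\exp\big(-m\eta^2e^{-|a|}/6\big).\tag{6}$$

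### A.1 Proofs of Section 2

#### A.1.1 Proof of Lemma 2.1

If $\epsilon^*\le3$, apply (5) and Pinsker's inequality to two points at distance $1/2$.

Otherwise put $\epsilon=\epsilon^*/2$. Some ball of radius $\epsilon$ centered in $K$ contains $N\ge e^{\epsilon^2}$ points of $K$ with pairwise distances at least $\epsilon/2$. Under the uniform prior on them, the mutual information is at most $\epsilon^2/2$. By Fano's inequality, every rule misidentifies the point with probability at least $1/2-(\log2)/\epsilon^2>1/7$. Hence $\mathcal R(K)\ge(\epsilon/4)^2/7$.

Now let $K$ be convex, fix $\theta,\theta'\in K$, and write $d=d(\theta,\theta')$. By (1), $\int_{1/4}^{3/4}g''\le4d$. Divide $[1/4,3/4]$ into $j=\lceil\sqrt{2(1+d)}\rceil$ equal intervals. On one of them $\int g''\le4d/j$.

The endpoints of that interval correspond to two points of $K$. Their KL divergence is at most $\frac1{2j}\cdot\frac{4d}j\le1$, and their squared distance is
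$$\frac{\|\theta-\theta'\|_2^2}{4j^2}\ge\frac{\|\theta-\theta'\|_2^2}{32(1+d)}.$$
Apply (5) and Pinsker's inequality, and take the supremum over $\theta,\theta'$. ∎

#### A.1.2 Proof of Lemma 2.2

Put $\epsilon=2\epsilon^*\ge1/2$, and let $\mathcal N$ be the set over which $\ell$ is maximized. For $r\ge\epsilon$ we have $N^{\rm loc}(r)\le e^{\epsilon^2}$. Halving the radius $j$ times therefore covers $K\cap B_2(\theta,2^j\epsilon)$ by at most $e^{j\epsilon^2}$ balls of radius $\epsilon$. Each such ball contains at most one point of $\mathcal N$.

Let $j_0\ge0$ be the least integer with $4^{j_0}\ge16\omega$. Use $d(\theta,\vartheta)\ge\|\theta-\vartheta\|_2^2/\omega-1$ and sum over dyadic shells:
$$\sum_{\vartheta\in\mathcal N}e^{-d(\theta,\vartheta)/4}\le e^{1/4}e^{j_0\epsilon^2}\Big(1+\sum_{l\ge1}e^{-(4^l-l)\epsilon^2}\Big)\lesssim e^{j_0\epsilon^2}.$$
By (2), the left side equals $\mathbb E_\theta Z$, where
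$$Z=\sum_{\vartheta\in\mathcal N}\exp\Big\{\frac{\ell(\vartheta)-\ell(\theta)}2+\frac{d(\theta,\vartheta)}4\Big\}.$$

Choose $\theta^\circ\in\mathcal N$ within distance $2\epsilon$ of $\theta$. Since $\ell(\hat\theta)\ge\ell(\theta^\circ)$,
$$d(\theta,\hat\theta)\le4\log Z+2\big(\ell(\theta)-\ell(\theta^\circ)\big).$$
Take expectations. Jensen's inequality and $\operatorname{KL}(\theta\|\theta^\circ)\le2\epsilon^2$ give $\mathbb E_\theta d(\theta,\hat\theta)\lesssim(1+j_0)\epsilon^2$. ∎

#### A.1.3 Proof of Lemma 2.4

The inequalities follow from $b_1=-\log(W-1)$ and $b_0=-\log(W/2-1)$.

Let the coordinates be independent, equal to $0$ with probability $\pi=2/(W-2)\le3/W$ and to $b_1$ otherwise. Each observation then has success probability $\pi/2+(1-\pi)/W=2/W$. So $Y$ has exactly its law at $b_0\mathbf 1$.

The number of zeros has mean and variance at most $3k$. By Chebyshev's inequality it exceeds $4k$ with probability at most $3/k$. Condition on the complementary event. ∎

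#### A.1.4 Proof of Theorem 2.5

*The sets are twins.* Let $\iota\theta=(\theta,\bar\theta\mathbf 1_{n'})$. For any $\Delta\in\mathbb R^n$ we have $n'\bar\Delta^2\le(n'/n)\|\Delta\|_2^2$. This handles the Euclidean distance.

For the divergences, fix $\theta\in K$ and put $v=\theta-\bar\theta\mathbf 1$. Since $e^x/x^2$ increases on $[2,\infty)$,
$$\frac{\sigma'(\bar\theta)}{\sigma'(\theta_i)}\le e^{|v_i|\wedge M}\le e^2+\frac{e^M}{M^2}v_i^2 .$$
The average of the right side over $i$ is at most $e^2+4e^M/W\le13$. By the Cauchy–Schwarz inequality,
$$n'\sigma'(\bar\theta)\bar\Delta^2\le\frac{n'}n\Big(\frac1n\sum_i\frac{\sigma'(\bar\theta)}{\sigma'(\theta_i)}\Big)\sum_i\sigma'(\theta_i)\Delta_i^2\le\frac{13n'}n\sum_i\sigma'(\theta_i)\Delta_i^2 .$$
Along any segment in $K$, the extra coordinates thus multiply $g''$ by a factor in $[1,1+13n'/n]$. Now use (1).

*The modulus.* We know $\omega\le16e^M$. The constant vectors with entries $-M$ and $-M+k^{-1/2}$ have squared distance at least $W$ and $d\le2$, in either set. Hence $\omega\asymp e^M$.

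*The critical radius.* Both sets lie within distance $2M\sqrt k$ of a line. For $\epsilon\ge16M\sqrt k$, projecting onto that line gives $N^{\rm loc}(\epsilon)\le9$. So $\epsilon^*\le16M\sqrt k$.

Conversely, let $j=k\lfloor M^2\rfloor\le n$. The set $K$ contains $\{\pm1/5\}^j\times\{0\}^{n-j}$. By the Varshamov–Gilbert bound, at least $2^{j/8}$ of these points have pairwise Hamming distances at least $j/8$. With $\epsilon=\sqrt{2j}/5$, they and their images under $\iota$ have norm at most $\epsilon$ and pairwise distances at least $\epsilon/2$. Since $\epsilon^2\le(j/8)\log2$, both sets have $\epsilon^{*2}\gtrsim kM^2$.

*The risk over $K$.* Every vector $\vartheta$ in the support of the prior of Lemma 2.4 satisfies
$$\|\vartheta-\bar\vartheta\mathbf 1\|_2^2\le\|\vartheta-b_1\mathbf 1\|_2^2\le4kM^2,$$
so it lies in $K$. Each of its coordinates differs from $b_0$ by at least $\log2$. By (5), $\mathcal R(K)\ge n(\log2)^2/16$.

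*The risk over $K'$.* Let $\bar Y$ be the average of the last $n'$ observations. Let $\hat b$ be $\sigma^{-1}(\bar Y)$ clipped to $[-M,M]$. For all real $b,b'$,
$$(\sigma(b)-\sigma(b'))^2=4\sinh^2\Big(\frac{b-b'}2\Big)\sigma'(b)\sigma'(b')\ge(b-b')^2\sigma'(b)\sigma'(b').$$
It follows that
$$\mathbb E(\hat b-\bar\theta)^2\le\frac{\operatorname{Var}\bar Y}{\sigma'(\bar\theta)\,\sigma'(M)}\le\frac{4e^M}{n'}.$$
The estimator $\hat b\mathbf 1$ has loss $\|\theta-\bar\theta\mathbf 1\|_2^2+(n+n')(\hat b-\bar\theta)^2$, which gives the stated bound. ∎

#### A.1.5 Proof of Corollary 2.6

We may assume $\delta\le1$. Take $k=\lceil13W/\delta\rceil$ and $n'=W^2$. Then $K,K'$ are $\delta$-twins and $\mathcal R(K')\le7kM^2$. Hence
$$\Psi(K)\le C_0\Psi(K')\le7C_0kM^2,\qquad\text{while}\qquad\mathcal R(K)\gtrsim ke^M .$$
This proves the first claim. For the second, let $M\to\infty$ with $\delta$ fixed, so that $k$ is of order $e^M$.

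The modulus $\omega$ is stable by its definition. For $\epsilon^*$, consider two convex sets related by a bijection that changes distances by a factor of at most $2$. An $\epsilon/2$-separated subset of an $\epsilon$-ball in the first set maps to an $\epsilon/4$-separated subset of a $2\epsilon$-ball in the second. Five halvings of the radius bound its size by $N^{\rm loc}(\epsilon/16)^5$, computed in the second set. The two critical radii are therefore within a factor $16$ of each other. ∎

### A.2 Proofs of Section 3

#### A.2.1 Proof of Lemma 3.2

Let $L=16+2\log q$, and let $Q=\sum_j\lambda_je_je_j^\top\in\mathcal Q$ be a spectral decomposition. Given $0\le\mu_j\le\lambda_j$ and independent random signs $\zeta_j$, put
$$\xi=\sum_j\zeta_j\sqrt{\mu_j}\,e_j,\qquad s=\|\xi\|_2^2=\sum_j\mu_j .$$
By Hoeffding's inequality, with probability at least $1/2$ we have $(B\xi)_l^2\le L\,(BQB^\top)_{ll}$ for all $l\le q$. On this event $\xi/\sqrt L\in K$. Taking $\mu_j=\lambda_j$ gives $\operatorname{tr}Q\le Lr_1^2$.

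Thus $\mathcal Q$ is compact. The minimax theorem applied to (4) yields
$$\Gamma=\max_{Q\in\mathcal Q}\sum_j(\lambda_j\wedge1).$$

Take a maximizer and $\mu_j=\lambda_j\wedge1$, so that $s=\Gamma$. If $s\le12$ we are done, since $\epsilon^*\ge1/4$. Otherwise, for any fixed realization $\xi'$, Hoeffding's inequality gives
$$\mathbb P(\|\xi-\xi'\|_2^2<s)=\mathbb P(\langle\xi,\xi'\rangle>s/2)\le e^{-s/8}.$$
A greedy choice therefore finds at least $e^{s/8}/2$ points of $K$ with norm $\sqrt{s/L}$ and pairwise distances at least $\sqrt{s/L}$. Since $s/8-\log2\ge s/16\ge s/L$, we obtain $\epsilon^{*2}\ge\Gamma/L$. ∎

#### A.2.2 Proof of Theorem 3.3

Let $p=\operatorname{rank}P$. From $P\preceq2(I-X)$ and $I-P\preceq2X$ we get
$$p\le2(\Gamma+1),\qquad\sup_{\vartheta\in K}\|\vartheta-P\vartheta\|_2^2\le2(\Gamma+1).\tag{7}$$

*The error of $P\hat\theta$.* Fix $\theta\in K$ and put $G(\vartheta)=\ell(\vartheta)-\ell(\theta)+d(\theta,\vartheta)$. By (2), $\mathbb E_\theta e^{G(\vartheta)/2}=1$ for each $\vartheta$, and $\nabla^2G\succeq-I/2$.

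Let $\tau=\operatorname{diam}K\ge1$. On the range of $P$, take the Gaussian measures $\Pi_0=N(0,\tau^2P)$ and $\Pi_1=N(P\hat\theta,P)$. Then $2\operatorname{KL}(\Pi_1\|\Pi_0)\le1+2p\log\tau$. The Donsker–Varadhan inequality gives
$$G(P\hat\theta)-\frac p4\le\int G\,d\Pi_1\le1+2p\log\tau+2\log\int e^{G/2}\,d\Pi_0 .$$
The last term has nonpositive expectation, by Jensen's inequality. Also $\ell(P\hat\theta)\ge\ell(P\theta)-1$, and $\operatorname{KL}(\theta\|P\theta)\le\Gamma+1$ by (7). Therefore
$$\mathbb E_\theta\, d(\theta,P\hat\theta)\lesssim(\Gamma+1)\log(2+\tau).$$

*The error of $\hat\theta$.* The function $F=d(\theta,\cdot)$ is nonnegative and satisfies $\nabla^2F\preceq I$. Hence
$$F(x+e)\le F(x+e)+F(x-e)\le2F(x)+\|e\|_2^2 .$$
Apply this with $x=P\hat\theta$ and $e=\hat\theta-P\hat\theta$. Since $\hat\theta\in K$, the definition of $\omega$ and (7) give
$$\mathbb E_\theta\|\hat\theta-\theta\|_2^2\lesssim\omega\,(\Gamma+1)\log(2+\tau).\tag{8}$$
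All the statistical claims follow from (8), Lemmas 2.1 and 3.2, and $\omega\le16e^M$.

*Running time.* We use the following result [9, Section 4.3]. Let a convex body be given by a weak membership oracle, with known inner and outer balls. Then a Lipschitz convex function with an approximate evaluation oracle can be minimized over it, to any prescribed additive accuracy, in polynomial time. Shrinking slightly towards the inner ball makes the output feasible.

The set $\mathcal Q$ contains $\{Q\succeq0:\operatorname{tr}Q\le r_0^2\}$ and is bounded by Lemma 3.2. So the cited result evaluates the objective in (4). It then performs Steps 1 and 3.

The analysis uses Step 2 only through (7). Up to constants, (7) still holds if the cutoff is moved to a spectral gap in $[1/3,2/3]$, and if $P$ is replaced by a rational orthogonal projection of the same rank within operator distance $1/r_1$. Such a projection is computable in polynomial time. ∎

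#### A.2.3 Proof of Lemma 3.5

Put $\beta=2^{24}$ and $t_j=\beta^{7-j}\eta$.

**Claim.** If $|\operatorname{dom}u_0|\le5$ and $|y_{u_0}|>t_0$, then $u_0$ extends to a satisfying assignment.

Suppose $u_j$ has been defined, with $j\le5$ and $|y_{u_j}|>t_j$. Look for a set $E$ of at most three variables such that two distinct extensions of $u_j$ to $\operatorname{dom}u_j\cup E$ both have $|y|>t_{j+1}$. If there is one, call these extensions $u_{j+1}$ and $u'_{j+1}$, and continue.

The process cannot reach $u_6$. If it did, $u_1',\dots,u_6',u_6$ would be seven pairwise incompatible assignments with $|y|>\beta\eta$. Their domains lie in $S=\operatorname{dom}u_6$, and $|S|\le23$. By (C3), each would have an extension to $S$ with $|y|>\eta$. This contradicts the bound of six.

So the process stops at some $u_j$ with $j\le5$. For every $E$ with $|E|\le3$, at most one extension of $u_j$ to $\operatorname{dom}u_j\cup E$ has $|y|>t_{j+1}$. By (C3) there is exactly one, say $w_E$, and $|y_{w_E}|>t_j-8t_{j+1}$.

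Let $i\in E$. By (C3) again, the restriction of $w_E$ to $\operatorname{dom}u_j\cup\{i\}$ has $|y|>t_j-12t_{j+1}>t_{j+1}$. It must therefore equal $w_{\{i\}}$.

Hence the assignment $z_i=w_{\{i\}}(i)$ extends $u_j$ and every $w_E$. Let $E$ be the set of variables of a clause. By (C4), $w_E$ does not falsify that clause, so $z$ satisfies it. This proves the claim.

Now consider any $u$ with $|\operatorname{dom}u|\le5$. In case 1, the claim gives $|y_u|\le t_0$. In case 2, it gives the same bound unless $u$ agrees with the unique satisfying assignment. For such $u$, apply (C3) to $\varnothing$ and $S=\operatorname{dom}u$, obtaining $|y_u|\le2\eta+31t_0$.

Finally, let $w\in\{0,1\}^S$ be any element of $J$ with $|y_w|>\eta$. At most five other elements of $\{0,1\}^S$ have $|y|>\eta$. Restrict $w$ to at most five variables that distinguish it from all of them, and call the restriction $u$. Then (C3) gives $|y_w|\le|y_u|+2^{23}\eta\lesssim\eta$. ∎

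#### A.2.4 Proof of Theorem 3.4

We may take $\nu$ to be as large as needed, by adding variables fixed by unit clauses. This preserves the number of satisfying assignments.

We have $|J|\le(2\nu+1)^{23}$ and $|J|+1\le W^{\gamma/2}$, and the construction has size polynomial in $\nu$. Each constraint bounds a sum of maxima of squared rational linear forms, so $K_\varphi$ and $K'_\varphi$ are explicit. Moreover $n=(|J|+1)(W^2+1)$ and $q=O(n)$. For large $\nu$ it follows that $n,q\le e^{3M}$ and that both sets contain $B_2(0,1/n)$.

**Step 1: small minimax risk.** We show that $\mathcal R\le e^{(1+\gamma)M}$ for $K_\varphi$ when $\varphi$ is unsatisfiable, and for $K'_\varphi$ when $\varphi$ is uniquely satisfiable.

Call a block $u$ *tame* for $\theta$ if $\|v_u\|_\infty\le M/2$. For such a block,
$$\Big|\frac{\sigma(a_u+v_{u,i})}{\sigma(a_u)}-1\Big|\le e^{|v_{u,i}|}-1\le|v_{u,i}|+e^{M/2}v_{u,i}^2 .$$
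The same holds with $1-\sigma$ in place of $\sigma$. By (C1), $m^{-1}\sum_iv_{u,i}^2\le4M^2/W$. The average of the right side is thus $O(M^2/\sqrt W)$.

Let $\bar Y_u$ be the average of the observations $1,\dots,m$ in block $u$, and put $\hat a_u=\sigma^{-1}(\bar Y_u)$. We have just shown that $|\sigma^{-1}(\mathbb E\bar Y_u)-a_u|\lesssim M^2/\sqrt W$ on tame blocks.

Apply (6) with deviation parameter $M/\sqrt W$. Each block fails with probability at most $4\exp(-M^2/(6e^2))\le W^{-3}$. So, with probability at least $1-W^{-2}$,
$$|\hat a_u-a_u|\le\eta:=C_1M^2/\sqrt W\qquad\text{for every tame block},\tag{9}$$
where $C_1\ge1$ is absolute.

Let the estimator return any $\theta'$ in the constraint set that satisfies (9) on its own tame blocks, and $0$ if there is none. On the event (9) the true parameter qualifies, so such a $\theta'$ exists.

Put $y=x(\theta)-x(\theta')$. The block $\star$ is always tame, so $|y_u|\le4\eta$ whenever $u$ is tame for both parameters. By (C2), this excludes at most six blocks for each $S$. In $K'_\varphi$ it never excludes $\varnothing$. Also $y$ satisfies (C3) and (C4) with tolerance $2/W\le4\eta$.

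Lemma 3.5 gives $\|y\|_\infty\lesssim\eta$, and hence $|a_u(\theta)-a_u(\theta')|\lesssim\eta$ for every block. With (C1),
$$\|\theta'-\theta\|_2^2\lesssim|J|\,(m\eta^2+M^2W)\lesssim|J|M^4W .$$
The failure of (9) adds at most $4M^2n/W^2\lesssim M^2|J|$ to the risk. For large $\nu$ the total is at most $W^{1+\gamma}\le e^{(1+\gamma)M}$.

**Step 2: hiding an assignment.** Let $z$ satisfy $\varphi$. Call $u\in J$ *true* if it agrees with $z$. Define a prior as follows.

- On $\star$ and on the blocks that are not true, set every coordinate to $b_0$.
- On each true block, set $a_u=b_1$ and draw the other $m=W^2$ coordinates from the prior of Lemma 2.4 with $k=W$, independently across blocks.

Then $x_u=b_1-b_0$ on true blocks, and $x_u=0$ on the others. Each $S$ has exactly one true block, and no true block falsifies a clause. So (C3) and (C4) hold with zero error. Lemma 2.4 and $|b_1|\le M$ give (C1) and (C2). The prior is therefore supported on $K_\varphi$.

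Under this prior, the law of $Y$ is within total variation distance $4|J|/W=o(1)$ of independent $\operatorname{Ber}(2/W)$ variables. Indeed, each true block contributes at most $3/W$ by Lemma 2.4, and $1/W$ from its coordinate $a_u$.

For $K'_\varphi$, modify the prior by setting the whole block $\varnothing$ to $b_1$. The law of $Y$ is then within $o(1)$ of the product law $\mathbb P_\circ$ that is $\operatorname{Ber}(1/W)$ on block $\varnothing$ and $\operatorname{Ber}(2/W)$ elsewhere. This law does not depend on $z$ and can be sampled in polynomial time.

**Step 3: proof of part 2.** If $\varphi$ is satisfiable, apply (5) to $b_0\mathbf 1\in K_\varphi$ and the first prior of Step 2. Block $\varnothing$ alone contributes squared distance at least $m(\log2)^2$. Hence
$$\mathcal R(K_\varphi)\ge W^2/100\ge10^{-4}e^{2M}.$$
If $\varphi$ is unsatisfiable, Step 1 gives $\mathcal R(K_\varphi)\le e^{(1+\gamma)M}$.

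**Step 4: proof of part 1.** Suppose the conclusion fails for some algorithm. By Step 1, for every sufficiently large uniquely satisfiable $\varphi$, its maximal risk over $K'_\varphi$ is below $10^{-4}e^{2M}\le m/100$.

Draw $\theta$ from the second prior of Step 2. By Markov's inequality, $\|\hat\theta-\theta\|_2^2<m/16$ with probability at least $0.84$. On this event, in every block, the averages of $\hat\theta$ and of $\theta$ over the coordinates $1,\dots,m$ differ by less than $1/4$.

For each variable $i$, consider the two blocks with domain $\{i\}$. The average of $\theta$ is $b_0$ on the block that is not true. On the true block it is at most $b_1+4M/W\le b_0-1/2$. Comparing the two averages of $\hat\theta$ therefore reveals $z_i$, for all $i$ at once.

Now run the algorithm on a sample from $\mathbb P_\circ$ instead. The same comparisons return $z$ with probability at least $0.84-o(1)$. This is a randomized polynomial-time algorithm that finds the solution of every uniquely satisfiable 3-CNF formula.

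By the Valiant–Vazirani theorem [24], such an algorithm for general CNF formulas implies $\mathsf{NP}=\mathsf{RP}$. The standard gate-by-gate reduction to 3-CNF preserves the number of solutions, so the same conclusion holds here. ∎

### A.3 Proof of Proposition 4.1

Since $t\theta\in K$ and divergences add over blocks, the twin property follows from Theorem 2.5. At $t=1$, the prior of Lemma 2.4 and (5) give $\mathcal R(K_\circ)\gtrsim n\gtrsim e^M$.

Now fix a point of $K'_\circ$, given by $t$ and $\theta$. Let $b\in\{b_0,b_1\}$ satisfy $\|\theta-b\mathbf 1\|_2\le2M\sqrt k$. Let $\hat t$ and $\hat c$ be the logits of the sample means of the first and third blocks, with $\hat t$ clipped to $[0,1]$. Choose $\hat b\in\{b_0,b_1\}$ to minimize $|\hat c-\hat t\hat b|$. Return $(\hat t\mathbf 1_n,\ \hat t\hat b\,\mathbf 1_{n+n'})$.

We have $\log n\asymp M$ and $n'\asymp M^{3/2}e^M$. By (6), with probability $1-O(1/n)$,
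$$|\hat t-t|\lesssim\sqrt{M/n},\qquad|\hat c-t\bar\theta|\lesssim\sqrt{Me^{tM}/n'} .$$
The exceptional event contributes $O(M^2)$ to the risk. Outside it, the loss is at most a constant times
$$M^4+nt^2\,\mathbb 1\{\hat b\ne b\}.$$

Suppose $\hat b\ne b$. Then $\hat t\log2\le2|\hat c-\hat tb|$. Together with $|\bar\theta-b|\le2M\sqrt{k/n}$, this gives
$$t\lesssim\frac{M^2}{\sqrt n}+\sqrt{\frac{Me^{tM}}{n'}} .$$
So either $nt^2\lesssim M^4$, or $t^2e^{-tM}\lesssim M/n'\asymp M^{-1/2}e^{-M}$.

The function $t^2e^{-tM}$ is log-concave, so for large $M$ it is at least $e^{-M}$ on $[1/M,1]$. The second alternative thus forces $t<1/M$, and then $nt^2\lesssim Mn/n'\le M^{3/2}$. In both cases the loss is $O(M^4)$. ∎
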